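\documentclass[10pt]{article}
\usepackage{enumerate,amsmath,amssymb,amsthm}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\coNP}{\textsf{co-}\mathcal{NP}}
\newcommand{\NEXP}{\mathcal{NEXP}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\bf Reducibility of Factored Storage Devices Is NEXP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An abstract storage device (ASD) offers a choice of read operations, each of which reveals part of its state. K\"onig, Maurer and Tessaro proved that reducibility between direct products of state-minimal binary ASD's can be decided factor by factor, provided that no factor is perfect and that the two products have equally many states.

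We show that the first proviso can be dropped, and that once the second is dropped as well, no efficiently verifiable criterion exists. Deciding reducibility between two products of binary ASD's, given as lists of factors and with perfect factors allowed, is $\NEXP$-complete. This holds even if the products have the same number of factors and their state complexities are $\sigma$ and at most $\sigma+\sigma^{\varepsilon}$, for any fixed $\varepsilon>0$. With equal state complexities the problem is in $\NP$. With this small excess it is, unconditionally, neither in $\NP$ nor in $\coNP$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

K\"onig, Maurer and Tessaro~\cite{KMT} introduced \emph{abstract storage devices} (ASD's) to model memories which cannot be read out in full. A writer sets the state, and a reader later picks one of several partitions of the state space and learns the block containing the state. A device is \emph{reducible} to another one if the latter can simulate it without error. For devices given by listing all states and partitions, reducibility is $\NP$-complete~\cite[Theorem~8]{KMT}.

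A large memory is more naturally described by its components. The simplest components are \emph{binary} devices, whose read operations return one bit, and the results of~\cite{KMT} suggest that their direct products are easy to compare. Factorizations into binary devices are unique~\cite[Theorem~12]{KMT}, so two such products are equivalent only if their factors can be matched. Behind this theorem lies a criterion for reducibility~\cite[Lemma~11]{KMT}. Suppose that two products of non-perfect state-minimal binary devices have equally many states. Then the first reduces to the second exactly if the factors of the second can be divided into groups, one to simulate each factor of the first.

How far does this criterion extend? Spare states allow the writer to replicate data, as in batch codes~\cite{IKOS}, so some amendment is necessary. One might expect a matching condition to take the place of the division into groups. Alternatively, one might hope to add further numerical invariants to the three studied in~\cite[Section~3.4]{KMT} until they detect every obstruction. We prove a lower bound which rules out all such amendments, as long as they can be checked efficiently.

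We know of no later work on the complexity of ASD reducibility. The closest lower bound concerns homomorphisms from a product of relational structures, whose existence is $\NEXP$-complete by results of Willard~\cite{Wil} and of ten Cate and Dalmau~\cite{tCD}. There, a relation symbol selects one relation in all factors at once, and this is what makes it possible to describe an exponentially large grid. A product of ASD's has no such synchronization, since every combination of read operations occurs. Hardness results for network coding~\cite{LL,Li} are also related. A network, however, prescribes which symbols each receiver sees, whereas a reduction between ASD's is free to choose what is read. Our main task is to overcome these two differences using only factors of polynomial size with one-bit outputs.

\subsection{Contributions and Outline of This Paper}

Section~\ref{sec:equal} extends the criterion of~\cite{KMT} to products with perfect factors. As a result, reducibility between products of state-minimal binary ASD's with equally many states is in $\NP$, even when only the factors are given.

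Our main result, in Section~\ref{sec:hard}, is that the problem becomes $\NEXP$-complete without the condition on the number of states. The two products may have the same storage capacity and almost the same state complexity. The heart of the proof is a pair of products for which every reduction, however it encodes the data, must store certain factors in places that we prescribe. It follows that neither reducibility nor its failure has short certificates. Our hard instances contain perfect factors, and the complexity without such factors remains open.

Section~\ref{sec:prelim} fixes the terminology. The appendix proves the hardness of an auxiliary coding problem from which our construction starts.

\section{Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, take logarithms to base two, and add bits modulo two. An \emph{$i$-line} in a product $\set S_1\times\dots\times\set S_n$ is obtained by fixing all coordinates but the $i$-th. We identify it with $\set S_i$.

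The following notions and facts are from~\cite[Section~3]{KMT}. An \emph{ASD} $D$ consists of a finite set $\set S^D$ of states and a nonempty set $\Pi^D$ of partitions of $\set S^D$. A \emph{reduction} of $D$ to $E$ is a pair of maps $\phi:\set S^D\to\set S^E$ and $\alpha:\Pi^D\to\Pi^E$ such that, for every $\pi\in\Pi^D$, the block of $\alpha(\pi)$ containing $\phi(s)$ determines the block of $\pi$ containing $s$. We write $D\le E$ if there is one. The \emph{direct product} $\prod_iD_i$ has the states $(s_i)_i$ with $s_i\in\set S^{D_i}$. It has one partition for each tuple $q=(q_i)_i$ with $q_i\in\Pi^{D_i}$, which reveals the $q_i$-block of $s_i$ for all $i$. We call such a tuple a \emph{request}.

An ASD is \emph{state-minimal} if any two states are separated by one of its partitions. Products inherit this property. If $D$ is state-minimal, then the map $\phi$ in any reduction of $D$ is injective, and the \emph{state complexity} of $D$ is $\sigma(D)=\log|\set S^D|$. An ASD is \emph{binary} if all its partitions have exactly two blocks. The binary ASD with two states is denoted by $C_2$, and it is the only binary ASD which is \emph{perfect}, i.e., whose state can be read at once. A product of $n$ binary ASD's has storage capacity $n$.

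\begin{definition}
\emph{Factored reducibility} is the following problem. Given state-minimal binary ASD's $D_1,\dots,D_m$ and $E_1,\dots,E_n$, each by a list of its states and partitions, decide whether $\prod_iD_i\le\prod_jE_j$.
\end{definition}

The problem is in $\NEXP$, as one can write out both products and guess a reduction. Hardness always refers to polynomial-time many-one reductions.

\section{Products with Equally Many States}
\label{sec:equal}

For non-perfect factors, the following statement is~\cite[Lemma~11]{KMT}. As in that paper, we track which coordinate of $\phi^{-1}$ varies along a line.

\begin{proposition}
\label{prop:equal}
Let $D=\prod_{i=1}^mD_i$ and $E=\prod_{j=1}^nE_j$ be products of state-minimal binary ASD's with $\sigma(D)=\sigma(E)$. Then $D\le E$ if and only if $[n]$ has a partition $\{\set J_1,\dots,\set J_m\}$ with $D_i\le\prod_{j\in\set J_i}E_j$ for all $i$.
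\end{proposition}

\begin{proof}
Reductions of the factors combine to a reduction of the product. Conversely, let $(\phi,\alpha)$ reduce $D$ to $E$. Then $\phi$ is a bijection. Let $\psi=(\psi_1,\dots,\psi_m)$ be its inverse.

Fix a non-perfect factor $E_j$. For $\pi\in\Pi^{D_i}$, call $(i,\pi)$ \emph{active} if the pullback of $\pi$ under $\psi_i$ has more than one block on some $j$-line. For every request $q$ with $q_i=\pi$, the $j$-th component of $\alpha(q)$ refines this pullback and has two blocks, so the two are equal. Hence the resulting partition $\lambda(i,\pi)$ of $\set S^{E_j}$ does not depend on the line, and active pairs with different indices $i$ yield the same partition. If two different indices occurred in active pairs, all the $\lambda(i,\pi)$ would therefore coincide. This is impossible: $E_j$ has at least three states, and the $\lambda(i,\pi)$ separate them because $\psi$ is injective and $D$ is state-minimal. Thus exactly one index $\tau(j)$ occurs. For $i\ne\tau(j)$, the map $\psi_i$ is constant on all $j$-lines, since $D_i$ is state-minimal.

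Let $E$ have $b$ perfect factors, and let $\set T_i$ be the state space of $\prod_{\tau(j)=i}E_j$. We have shown that $\psi$ has the form
\[
\psi(c,t_1,\dots,t_m)=(\psi_1(c,t_1),\dots,\psi_m(c,t_m)),\qquad c\in\{0,1\}^b,\ t_i\in\set T_i,
\]
and each $\psi_i(c,\cdot)$ is then injective. Fix a state $s$ of $D$, and let $\set Z_i$ be the set of all $c$ such that $s_k\in\psi_k(c,\set T_k)$ for every $k\neq i$. The preimage of the $i$-line through $s$ consists of one state for each $(c,t_i)\in\set Z_i\times\set T_i$. Hence $\psi_i$ restricts to a bijection $\set Z_i\times\set T_i\to\set S^{D_i}$. Counting states gives $\prod_i|\set Z_i|=2^b$, so $|\set Z_i|=2^{b_i}$ for integers $b_i$ with sum $b$.

The inverse of this bijection reduces $D_i$ to $C_2^{b_i}\times\prod_{\tau(j)=i}E_j$. To answer $\pi$, take any request $q$ with $q_i=\pi$, and read $c$ together with the components of $\alpha(q)$ in $\tau^{-1}(i)$. We obtain $\set J_i$ by adding $b_i$ of the perfect factors to $\tau^{-1}(i)$.
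\end{proof}

Since each $D_i$ is given explicitly, the reductions in Proposition~\ref{prop:equal} have polynomial size and can be checked in polynomial time. Factored reducibility is thus in $\NP$ when $\sigma(D)=\sigma(E)$.

A small example shows what spare states make possible. Let $P_k$ be the device which stores $k$ bits and reveals any one of them. Then $P_6\times P_2\le P_5\times P_5$, although $P_6\not\le P_5$. Each copy of $P_5$ stores half of $P_6$ and all of $P_2$. The request to $P_6$ occupies one copy and pushes the request to $P_2$ into the other. Our construction uses such displacements to control what the reader sees.

\section{Products with Almost Equally Many States}
\label{sec:hard}

This section is devoted to the following theorem.

\begin{theorem}
\label{thm:main}
Factored reducibility is $\NEXP$-complete. For every fixed $\varepsilon>0$, it remains so when the two products $D$ and $E$ have the same number of factors (perfect ones being allowed) and
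\[
\sigma(D)\le\sigma(E)\le\sigma(D)+\sigma(D)^{\varepsilon}.
\]
\end{theorem}

We start from the \emph{information set problem}. An instance is a list of $r$-element sets $\set B_1,\dots,\set B_t\subseteq[N]$, given by incidence vectors, with $1\le r<N$. A \emph{solution} consists of functions $y_1,\dots,y_N:\{0,1\}^r\to\{0,1\}$ such that $z\mapsto(y_j(z))_{j\in\set B_c}$ is a bijection for every $c\in[t]$. This is a binary multicast coding problem of the kind studied in~\cite{DFZ,LL}. We use it only as a tool, and prove what we need in Appendix~\ref{app}.

\begin{lemma}
\label{lem:info}
The information set problem is $\NEXP$-hard.
\end{lemma}

\subsection{The Construction}

Fix an instance. We may assume that every set is listed at least twice. Put $d=N-r$ and $m=td^2$, and let $u\ge0$ be a padding parameter.

The idea is to store $y_j(z)$ in the $j$-th of $N$ \emph{code banks}, each of which can deliver one bit. Certain factors of $D$, the \emph{selectors}, compete with $z$ for these banks. A selector in mode $c$ may be served by a bank outside $\set B_c$. If all selectors are in mode $c$, the banks in $\set B_c$ are left to deliver $z$. The selectors cannot be made to agree, but if enough of them are in some mode, then $d$ of them share one, and this suffices. The remaining parts keep the factors small and stop the writer from using the selectors' space for anything else.

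\paragraph{The device $D$.}
A \emph{test} is a subset of a state space. It stands for the partition into this subset and its complement, and its \emph{outcome} is $1$ on the subset and $0$ elsewhere.

The factors of $D$ are $r+m+u$ copies of $C_2$, whose joint state is the \emph{payload}, and a number of \emph{control devices}. These are $m$ \emph{selectors}, one \emph{blocker}, and the \emph{relays} introduced below. Control device $i$ has state space $\Z_{K_i}$, where the $K_i$ are distinct primes. For $1\le\delta<K_i/2$, the $K_i$ \emph{pair tests} $\{x,x+\delta\}$ form a \emph{cycle}, which passes through all states. Different values of $\delta$ give cycles with no test in common. Each control device has the pair tests of certain cycles, specified below. A selector also has the \emph{mode tests} $\set M_c=\{0,\dots,c+1\}$ for $c\in[t]$. Note that $|\set M_c|=c+2$.

\paragraph{The device $E$.}
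The factors of $E$ are $u$ \emph{padding factors} $C_2$ and a number of \emph{cells}. The state of a cell is a tuple of \emph{registers}, which can be set independently, and a read operation applies one test to one register. There are two kinds of registers. A \emph{free bit} has states $\{0,1\}$ and the single test $\{1\}$. We count the padding factors as free bits, too. A \emph{slot} for control device $i$ has states $\Z_{K_i}$ and carries some of the tests of that device.

The cells are arranged in \emph{banks}. A bank with $k$ \emph{main registers} is a row of $k$ cells, each containing one main register. For any two adjacent cells there is a separate relay, which has one slot in each of them. Every cell also contains a slot for the blocker, so it has at most four registers. The banks and their main registers are as follows.
\begin{enumerate}[(i)]
\item \emph{Code bank} $j\in[N]$ has one free bit and one slot for every selector. These slots carry the mode tests $\set M_c$ with $j\notin\set B_c$. No other slots carry mode tests.
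\item \emph{Escape bank} $i\in[m]$ has one free bit and $N$ slots for selector $i$.
\item Each of $m-d+1$ \emph{pool banks} has $N+m+mt$ free bits.
\end{enumerate}
The two slots of a relay are called \emph{twins}. So are the slot for selector $i$ in code bank $j$ and the $j$-th slot for selector $i$ in escape bank $i$.

\paragraph{Cycles and primes.}
A \emph{column} is a register together with one of its tests. Let $W$ be the number of columns given by free bits and mode tests, and let $\nu$ be the total number of selectors and relays. For these $\nu$ devices, take the first $\nu$ primes above $\max\{2N(6W+1),3\nu,2t+4\}$. Every pair of twins receives $6W+1$ cycles of its own, and both twins carry all tests of these cycles.

This determines the number $W'$ of columns outside the blocker slots. The prime of the blocker is the first one which exceeds the other primes and also exceeds $2(2W'+1)$ times the number of cells. Every blocker slot receives $2W'+1$ cycles of its own.

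The pair tests of a control device are those carried by its slots. Thus a pair test is carried by exactly one slot if it belongs to the blocker, and by exactly two slots otherwise. Every test of a control device contains fewer than half of its states.

\paragraph{Size.}
All factors are binary, and they are state-minimal because the tests of a cycle separate all states. If there are $R$ relays, then $D$ has $(r+m+u)+m+1+R$ factors and $E$ has $u+N+m+(m-d+1)+R$. These numbers agree, and we denote them by $n$.

All primes are polynomially bounded in $N+t+u$. As a cell has at most four registers, the factors can be listed in time polynomial in $N+t+u$. There are at least $r+m+u$ free bits, and every control device has a slot, so $\sigma(E)\ge\sigma(D)\ge u$. The number $L$ of cells does not depend on $u$, and
\[
\sigma(E)-\sigma(D)\le\sigma(E)-u=O(L\log(N+t+u)).
\]
The bound in Theorem~\ref{thm:main} therefore holds if $u$ is a sufficiently large fixed power of $N+t$. It remains to show that $D\le E$ if and only if the instance has a solution.

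\subsection{From Solutions to Reductions}

\begin{lemma}
\label{lem:complete}
If the instance has a solution $y_1,\dots,y_N$, then $D\le E$.
\end{lemma}

\begin{proof}
Divide the payload into $z\in\{0,1\}^r$, $w\in\{0,1\}^m$, and $u$ further bits, which go to the padding factors. Divide the selectors into $d$ groups $\set G_j$ of size $td$, indexed by $j\notin\set B_1$, and put
\[
y'_j=y_j(z)\quad(j\in\set B_1),\qquad
y'_j=y_j(z)+\sum_{i\in\set G_j}w_i\quad(j\notin\set B_1).
\]
The writer copies the state of each control device into all its slots. The free bit of code bank $j$ is set to $y'_j$, and that of escape bank $i$ to $w_i$. Every pool bank stores all $y'_j$, all $w_i$, and the outcomes of all mode tests of all selectors.

Consider a request. In each bank, the reader can reserve any one cell and still serve all relays. The relays to the left of that cell are read from their left slots, and the others from their right slots. Each bank can thus deliver one further bit, taken from any of its main registers or blocker slots.

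We first ignore the blocker. Say that a selector is \emph{in mode $c$} if its requested test is $\set M_c$. If selector $i$ is in some mode, escape bank $i$ delivers $w_i$. Otherwise it delivers the outcome of the requested pair test. In both cases one of the two bits, $w_i$ and the requested outcome, is still missing. We call it the \emph{remainder} of $i$. Any pool bank can deliver any remainder. There are two cases.
\begin{enumerate}[(i)]
\item Some $d$ selectors are in the same mode $c$. The $d$ code banks outside $\set B_c$ deliver their remainders, and $m-d$ pool banks deliver the other remainders. The code banks $j\in\set B_c$ deliver $y'_j$. The reader knows $w$, hence $y_j(z)$ for all $j\in\set B_c$, and hence $z$.
\item Otherwise, at most $t(d-1)<td$ selectors are in a mode. Every group $\set G_j$ then contains a selector $i_j$ which is in no mode, and whose remainder is $w_{i_j}$. The other remainders are delivered by $m-d$ pool banks, and every code bank $j$ delivers $y'_j$. The banks in $\set B_1$ reveal $z$. For $j\notin\set B_1$, the bit $y'_j$ then reveals $w_{i_j}$.
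\end{enumerate}

In both cases one pool bank is idle. The requested test of the blocker is carried by a slot in some bank, which we now vacate if it is in use. If its job is not a pair test, the idle pool bank takes it over. Otherwise it is an escape bank. We then move the pair test to the twin slot in a code bank, and the job of that code bank, which is not a pair test, to the idle pool bank.

All these choices depend only on the request, and the bits read determine the payload and all requested outcomes.
\end{proof}

\subsection{From Reductions to Solutions}

Now let $(\phi,\alpha)$ be an arbitrary reduction of $D$ to $E$. Through $\phi$, each column becomes a Boolean function of the state of $D$. We still count different columns separately when their functions agree. A request $q$ amounts to a test $q_i$ for every control device $i$, and $\alpha(q)$ \emph{reads} one column in every factor of $E$.

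The partition given by $q$ has $2^n$ blocks, and it is refined by the partition given by the $n$ columns read. The two partitions must be equal, which yields the following.
\begin{enumerate}
\item[(A)] Each column read under $q$ is a function of the payload and of the outcomes of the tests $q_i$.
\item[(B)] The columns read under $q$ jointly take all $2^n$ values.
\end{enumerate}
The next lemma says that the slots have to be used as intended.

\begin{lemma}
\label{lem:rigid}
\begin{enumerate}[(i)]
\item For each value of the payload, every slot for a control device $i$ contains $f(s_i)$, where $s_i$ is the state of that device and $f$ is a permutation of $\Z_{K_i}$ depending only on the slot and the payload.
\item For every blocker slot there are at least two tests $b$ of the blocker such that this slot is read under every request containing $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
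Fix the payload, so that columns become functions of the control states. A column \emph{involves} a test $a$ of device $i$ if it is read under some request and, on some $i$-line, equals the outcome of $a$ or its negation. By (A), a column which is read under $q$ and is not constant on an $i$-line induces the partition $q_i$ on that line. Different tests of a device define different partitions. This has three consequences.
\begin{enumerate}[(a)]
\item A column involves at most one test of each device, and it is read only under requests containing all the tests it involves.
\item If a column involves $a$ and no other test, then it is the outcome of $a$ or its negation. We call such a column a \emph{copy} of $a$.
\item For all $q$ and $i$, some column read under $q$ involves $q_i$, since the outcome of $q_i$ has to be recovered.
\end{enumerate}

\begin{claim}
\label{cl:cycle}
If all columns in one cycle of a slot are copies of pair tests, then the slot has the form stated in (i).
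\end{claim}
\begin{proof}
Let the slot be one for device $i$, and list its states along the cycle as $v_l$, with $l$ taken modulo $K_i$. Let $\set F_l$ be the set of tuples of control states for which the slot contains $v_l$. Then $\set F_l\cup\set F_{l+1}$ is the set on which a pair test of some device $i_l$ has a certain outcome. Two such sets intersect if they belong to different devices, so $i_l=i_{l+2}$. As $K_i$ is odd, all $i_l$ equal one device $k$.

Since $\set F_l=(\set F_{l-1}\cup\set F_l)\cap(\set F_l\cup\set F_{l+1})$, the content of the slot depends only on $s_k$, and we may regard the $\set F_l$ as disjoint sets covering $\Z_{K_k}$. Each sum $|\set F_l|+|\set F_{l+1}|$ is $2$ or $K_k-2$. The second value is impossible, because $K_i\ge7$ and $\set F_{l+2},\dots,\set F_{l+5}$ contain at least four further states. So all these sums are $2$. Using again that $K_i$ is odd, we get $|\set F_l|=1$ for all $l$. Hence $K_k=K_i$, and so $k=i$.
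\end{proof}

Call a test $b$ of the blocker \emph{exclusive} if exactly one column involves it. By (c), this column is read under every request containing $b$. Every control device has more than one test, so by (a) the column is a copy of $b$.

\begin{claim}
\label{cl:blocker}
Every blocker slot has a cycle consisting of copies of exclusive tests.
\end{claim}
\begin{proof}
If the blocker has $M'$ tests, there are $M'+W'$ columns in total. Each of these tests is involved by some column, and no column involves two of them. Hence at least $M'-W'$ tests are exclusive, and all but at most $2W'$ columns are copies of exclusive tests. A blocker slot has $2W'+1$ disjoint cycles.
\end{proof}

This proves (ii) and, by Claim~\ref{cl:cycle}, also (i) for the blocker slots. In particular, the columns of these slots involve no test of a selector or relay.

\begin{claim}
\label{cl:rest}
All but at most $6W$ of the columns outside the blocker slots are copies of pair tests of selectors or relays.
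\end{claim}
\begin{proof}
Let the selectors and relays have $M$ pair tests in total, so that $W'=2M+W$. Call a column outside the blocker slots \emph{stray} if it is not a copy of one of these tests. Call one of these tests \emph{deficient} if it has no copy, or exactly one copy and that copy lies in a cell. Let there be $x$ deficient tests and $y$ stray columns. A test which is not deficient has at least two copies, except for at most $u\le W$ tests whose only copy is a padding factor. Therefore
\begin{equation}
\label{eq:count}
y\le 2M+W-\bigl(2(M-x)-W\bigr)=2W+2x.
\end{equation}

Let $a$ be deficient. Take the cell containing its copy, or any cell if there is no copy. By Claim~\ref{cl:blocker}, this cell contains the copy of an exclusive test $b$. Choose $3\nu$ requests which contain $a$ and $b$ and differ pairwise at every other control device. This is possible since every control device has at least $3\nu$ tests.

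Under each of these requests, some column involving $a$ is read. It is not a copy of $a$, because the chosen cell reads the copy of $b$. It does not involve $b$, because $b$ is exclusive. So it involves the requested test of a third device. By (a), the $3\nu$ columns found in this way are distinct, and all of them are stray.

A column involves at most $\nu$ of the $M$ tests, so $3\nu x\le\nu y$. Now~\eqref{eq:count} gives $y\le2W+2y/3$, that is, $y\le6W$.
\end{proof}

Every slot for a selector or relay has $6W+1$ disjoint cycles, so Claims~\ref{cl:cycle} and~\ref{cl:rest} complete the proof of the lemma.
\end{proof}

\begin{lemma}
\label{lem:sound}
If $D\le E$, then the instance has a solution.
\end{lemma}

\begin{proof}
Suppose that a test $\set A$ in a slot for device $i$ is read under $q$. For each payload, Lemma~\ref{lem:rigid} shows that this column is the indicator function of a subset of $\Z_{K_i}$ of size $|\set A|$. By (A), the subset is $q_i$ or its complement, and the complement is too large. Hence $|\set A|=|q_i|$, and the column equals the outcome of $q_i$ on all states of $D$. By (B), it follows that at most one slot of each control device is read under any request.

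Let $b$ and $b'$ be two tests provided by Lemma~\ref{lem:rigid}(ii) for a blocker slot in a pool bank. Call a request \emph{$c$-pure} if it contains $b$ or $b'$ and all selectors are in mode $c$. Consider such a request, and a bank which is either an escape bank or a code bank $j\in\set B_c$. Let it have $k$ cells. None of its selector slots is read, since they carry no test of size $c+2$. None of its blocker slots is read, since the one in the pool bank is. At most $k-1$ of its relay slots are read. Hence its free bit is read.

Write $g_j$ for the free bit of code bank $j$, and $h$ for the tuple of the $m+u$ free bits of the escape banks and padding factors. We have shown that $h$ and $(g_j)_{j\in\set B_c}$ are read under every $c$-pure request. Take $c'\ne c$ with $\set B_{c'}=\set B_c$. There are a $c$-pure request $q$ and a $c'$-pure request $q'$ with $q_i\ne q'_i$ for every control device $i$. A column read under both is constant on all $i$-lines, as it cannot induce both $q_i$ and $q'_i$. Therefore $h$ and $(g_j)_{j\in\set B_c}$ depend only on the payload.

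By (B), these $r+m+u$ functions form a bijection of $\{0,1\}^{r+m+u}$. The set $h^{-1}(0)$, which does not depend on $c$, thus has $2^r$ elements, and $(g_j)_{j\in\set B_c}$ maps it bijectively to $\{0,1\}^r$ for every $c$. The restrictions of the $g_j$ to this set form a solution, where positions lying in no $\set B_c$ are filled arbitrarily.
\end{proof}

Lemmas~\ref{lem:info}, \ref{lem:complete} and~\ref{lem:sound} prove Theorem~\ref{thm:main}.

\subsection{Consequences for Reducibility Criteria}

Following~\cite{KMT}, a function $f$ on devices is \emph{order-preserving} if $D\le E$ implies $f(D)\le f(E)$. The next statement needs no complexity assumption.

\begin{corollary}
\begin{enumerate}[(i)]
\item Factored reducibility is neither in $\NP$ nor in $\coNP$, even under the restrictions of Theorem~\ref{thm:main}.
\item Let $f_a$, for $a\in\{0,1\}^*$, be rational-valued order-preserving functions on products of state-minimal binary ASD's, such that one polynomial-time algorithm computes $f_a(D)$ from $a$ and the factors of $D$. For every polynomial $p$ there is an instance $(D,E)$, of some length $\ell$, such that $D\not\le E$ although $f_a(D)\le f_a(E)$ whenever $|a|\le p(\ell)$.
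\end{enumerate}
\end{corollary}

\begin{proof}
The nondeterministic time hierarchy theorem~\cite{SFM} gives $\NP\ne\NEXP$, so the problem is not in $\NP$. If it were in $\coNP$, then $\NP\subseteq\NEXP\subseteq\coNP$. This would imply $\NP=\coNP$, and hence again $\NP=\NEXP$. If (ii) failed, a short $a$ with $f_a(D)>f_a(E)$ would certify every negative instance, contrary to (i).
\end{proof}

Equivalence of the same products behaves quite differently. It is in $\NP$, because by unique factorization~\cite[Theorem~12]{KMT} it suffices to match equivalent factors.

Our construction uses the perfect factors of $D$ in an essential way, since they allow one column to depend on many bits and still be useful under many requests. We leave open whether factored reducibility remains $\NEXP$-hard when all factors are non-perfect.

\appendix

\section{Proof of Lemma~\ref{lem:info}}
\label{app}

A \emph{dependency quantified Boolean formula} consists of a CNF formula in universal and existential variables and, for each existential variable $v$, a set $\set X_v$ of universal variables. It is \emph{true} if each such $v$ can be replaced by a function of the variables in $\set X_v$ so that all clauses hold under all assignments to the universal variables. Deciding truth is $\NEXP$-complete~\cite{PRA}. (A general formula is brought into CNF by naming its subformulas with existential variables that depend on all universal ones.) We assume that no clause is empty or mentions a variable twice.

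Some ingredients of the encoding below have appeared before. Forcing parities, and storing a table in the dependence of a code on other message bits, are used by Li~\cite{Li}. That binary multicast problems can force nonlinear solutions is shown in~\cite{DFZ}. Expressing functional equations by bijectivity conditions is in the spirit of Greenfeld and Tao~\cite{GT}.

\paragraph{Coset constraints.}
We first work with unknown functions $\set V\to\F_2$ on a vector space $\set V$ over $\F_2$. For distinct unknowns $g_l$ and linearly independent vectors $a_l$, the \emph{constraint} $[g_1,\dots,g_k;a_1,\dots,a_k]$ demands that $(g_1,\dots,g_k)$ be injective on every coset of the span of the $a_l$.

Write $\partial_ag(\xi)=g(\xi+a)+g(\xi)$. Every unknown $g$ will have its own basis vector $p$, its \emph{pivot}, and we impose $[g;p]$, which says that $\partial_pg\equiv1$. For $a\ne p$, the constraint $[g;p+a]$ then says that $g$ is \emph{invariant} under $a$, that is, $\partial_ag\equiv0$.

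\begin{claim}
\label{cl:clause}
Let $g_1,\dots,g_k$ have pivots $p_1,\dots,p_k$, and let $\delta_1,\dots,\delta_k$ be further vectors. Suppose that these $2k$ vectors are linearly independent, and that $g_l$ is invariant under $p_j$ and $\delta_j$ for $j\ne l$. For any bits $\beta_1,\dots,\beta_k$, one constraint expresses that no point $\xi$ satisfies $\partial_{\delta_l}g_l(\xi)=\beta_l$ for all $l$.
\end{claim}
\begin{proof}
Take indices modulo $k$, and use the independent vectors $a_l=p_l+\delta_{l-1}+(1+\beta_{l-1})p_{l-1}$. With $\gamma_l=\partial_{\delta_l}g_l(\xi)+1+\beta_l$, we have
\[
g_l\Bigl(\xi+\sum_j\theta_ja_j\Bigr)=g_l(\xi)+\theta_l+\gamma_l\theta_{l+1}.
\]
This affine map of $\theta\in\F_2^k$ has determinant $1+\gamma_1\cdots\gamma_k$. It fails to be injective exactly if all $\gamma_l$ equal $1$.
\end{proof}

\paragraph{From formulas to constraints.}
For each universal variable $x$, add two auxiliary variables $x',x''$ and four clauses expressing $x+x'+x''=1$. The space $\set V$ has basis vectors $p_v,\delta_v$ for every variable $v$ of any kind, and $p^*_x,e_x,e_{x'}$ for every universal $x$. Put $e_{x''}=e_x+e_{x'}$, and let $\set P_x$ be the plane spanned by $e_x$ and $e_{x'}$. For $v\in\{x,x',x''\}$, put $\set X_v=\{x\}$.

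The unknowns are $g_v$, with pivot $p_v$, and $G_x$, with pivot $p_x^*$. We abbreviate $f_v=\partial_{\delta_v}g_v$, and impose the following conditions.
\begin{enumerate}[(1)]
\item $G_x$ is invariant under all basis vectors except $p^*_x$, $e_x$ and $e_{x'}$.
\item $g_v$ is invariant under all basis vectors except $p_v$, $\delta_v$, and the vectors $e_x,e_{x'}$ with $x\in\set X_v$. If $v$ is universal or auxiliary, then $g_v$ is also invariant under $e_v$.
\item $f_v=\partial_{e_v}G_x$ for $v\in\{x,x',x''\}$.
\item For every $\xi$, the values $f_v(\xi)$ satisfy all clauses.
\end{enumerate}
Given (1) and (2), Claim~\ref{cl:clause} expresses each equation in (3) by two constraints, and each clause in (4) by one.

Suppose that the formula is true. If $\xi$ has the component $\lambda e_x+\mu e_{x'}$ in $\set P_x$, let $G_x(\xi)$ be $\lambda\mu$ plus the $p_x^*$-coordinate of $\xi$, and let
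\[
f_x=\mu,\qquad f_{x'}=\lambda,\qquad f_{x''}=\lambda+\mu+1.
\]
For existential $v$, let $f_v$ be the function which replaces $v$, evaluated at $(f_x)_{x\in\set X_v}$. Finally, let $g_v$ be the $p_v$-coordinate plus $f_v$ times the $\delta_v$-coordinate. Then the pivot constraints and (1)--(4) hold.

Conversely, suppose that all constraints hold. The function $f_v$ is invariant under $p_v$ and $\delta_v$, so by (2) it depends only on the components in the planes $\set P_x$ with $x\in\set X_v$. By (3) and (4),
\[
1=f_x(\xi)+f_{x'}(\xi)+f_{x''}(\xi)=\sum_{e\in\set P_x}G_x(\xi+e)=f_x(\xi)+f_x(\xi+e_{x'}).
\]
We can therefore choose $\eta_x(0),\eta_x(1)\in\set P_x$ with $f_x(\eta_x(\beta))=\beta$. Given values $\beta_x$ for the universal variables, put $\xi=\sum_x\eta_x(\beta_x)$ and assign $f_v(\xi)$ to each existential $v$. This value depends only on the $\beta_x$ with $x\in\set X_v$. Since $f_x(\xi)=\beta_x$, condition (4) shows that the formula is true.

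\paragraph{From constraints to information sets.}
Identify $\set V$ with $\F_2^r$. We create positions $1,\dots,r$, a position $*$, and one position for every unknown. For each constraint $[g_1,\dots,g_k;a_1,\dots,a_k]$, we choose a basis of the linear forms vanishing on $a_1,\dots,a_k$, and create a new position for each of these $r-k$ forms. We list the following sets.

The first set is $[r]$. After composing a solution with a permutation of $\F_2^r$, we may then assume that $y_l(z)=z_l$ for $l\in[r]$.

Next, for each $l\in[r]$, we list $[r]$ with $l$ replaced by $*$. These sets say that $y_*$ changes whenever one coordinate is flipped, that is, $y_*$ is the parity of $z$ up to an additive constant.

Now let $j$ be the position of a form $\sum_{l\in\set L}z_l$, and fix $l_0\in\set L$. For $l\in\set L$, we list $[r]$ with $l$ replaced by $j$, which says that flipping $z_l$ changes $y_j$. For $l\notin\set L$, we list $[r]$ with $l_0,l$ replaced by $j,*$. The positions other than $j$ in this set determine $z$ up to flipping both $z_{l_0}$ and $z_l$. So the set says that this double flip changes $y_j$, or equivalently that flipping $z_l$ does not. Together, these sets say that $y_j$ is the given form up to an additive constant.

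Finally, for each constraint we list the positions of its $k$ unknowns and its $r-k$ forms. The forms identify a coset of the span of the $a_l$, so this set expresses exactly the constraint. The resulting instance is computed in polynomial time, and it has a solution if and only if the formula is true. \qed

\end{document}
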